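\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\al}{\alpha}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\ga}{\gamma}
\newcommand{\be}{\beta}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\sgn}{sgn}
\def\QED{~\rule[-0.5pt]{5pt}{5pt}\par\medskip}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{statement}{\bf Statement}

\title{On the exact boundedness region and global stability of the three-state Moore--Greitzer compressor model with a proportional--integral controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the three-state Moore--Greitzer model, with non-negative stall variable, under the four-parameter nonlinear PI controller for which Shiriaev et al.\ proved boundedness of solutions under circle-criterion conditions.
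We determine all gains for which every solution is bounded.
For a non-zero integral gain the answer consists of sign conditions that do not even require local stability. Under these conditions the solutions are uniformly ultimately bounded and the stall variable is $O(1/t)$.
It follows that the origin of the full closed loop is globally asymptotically stable if and only if the origin of the controlled surge subsystem is. In particular, the circle-criterion conditions already give global asymptotic stability.
For the linear controllers of the family, the globally stabilizing gains are characterized by three inequalities of Routh--Hurwitz type.
\end{abstract}

\begin{flushleft}
\textbf{Keywords:} Moore--Greitzer compressor model; PI control; Ultimate boundedness; Global asymptotic stability; Lyapunov functions.
\end{flushleft}

\section{Introduction}
The equations of Moore and Greitzer \cite{MooG86} are the standard low-order description of surge and rotating stall in an axial compressor, and a long-standing test case for nonlinear feedback design \cite{KrsKK95,KrsFKP98,MagP03,ShiFJR10}. They can be written as
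\begin{align}
\dot\phi&=-\psi-N(\phi)-3R(1+\phi),\qquad N(\phi)\triangleq\tfrac32\phi^2+\tfrac12\phi^3,\label{phi}\\
\dot\psi&=\be^{-2}(\phi-u),\label{psi}\\
\dot R&=-\si R\,(R+2\phi+\phi^2),\qquad R(0)\ge0.\label{R}
\end{align}
The variables $\phi$ and $\psi$ are the flow and the pressure rise measured from the operating point, $R$ is the stall variable, $u$ is the throttle input, and $\si,\be>0$. Setting $R\equiv0$ gives the invariant \emph{surge subsystem}. We study the controller
\begin{equation}\label{ctrl}
u=\phi-\be^2\left\{\la_\phi\phi+\la_\psi\psi+\la_z z+\al\left[1-(1+\phi)^3\right]\right\},\qquad \dot z=-\phi .
\end{equation}
The closed-loop state is $X=[\phi;\psi;z;R]$. All assertions refer to the half-space $R\ge0$.

Shiriaev, Freidovich, Shepeljavyi, Robertsson and Johansson \cite[Theorem~1]{Shi26} proved that all solutions of \eqref{phi}--\eqref{ctrl} are bounded if the gains stabilize the surge subsystem according to the circle criterion. Their proof is by contradiction, and their theorem gives no uniform bound. They defer asymptotic stability to later work under additional conditions.

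The main contribution of this paper is a necessary and sufficient version of that theorem. For $\la_z\ne0$, all solutions are bounded if and only if
\begin{equation}\label{B}
\la_z<0\quad\text{and}\quad\Bigl[\ \la_\psi+2\al<0,\quad\text{or}\quad \la_\psi+2\al=0\ \text{ and }\ \la_\phi>3\al\ \Bigr].
\end{equation}
Theorem~\ref{T1} proves this, shows that the solutions are then uniformly ultimately bounded, and also settles the case $\la_z=0$. Theorem~\ref{T2} shows that stall dies out whenever \eqref{B} holds, so that global asymptotic stability of the full closed loop is equivalent to that of its surge subsystem. Theorem~\ref{T3} gives explicit globally stabilizing gains. They include all the gains of \cite{Shi26}, and for $\al=0$ the description is exact. Theorem~\ref{T4} finds the rate of convergence when, in addition, the linearized surge subsystem is Hurwitz.

Global stabilization of \eqref{phi}--\eqref{R} is itself known. It is achieved by static feedback, under sufficient conditions on the gains, in \cite{KrsKK95,KrsFKP98,MagP03}. Sufficient conditions for dynamic feedback are the subject of \cite{Shi15}, whose text was not available to us for a detailed comparison. We therefore claim no novelty for the mere existence of stabilizing gains.

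Our proofs use two classical devices for third-order equations: Barbashin's Lyapunov functions \cite{Bar70}, and sign-like corrections to such functions, see \cite{ReiSC74} and the account in \cite{AfuO12}. Here they have to accommodate a damping coefficient of variable sign and a coupling term of cubic growth. A recent global stability criterion for third-order equations \cite[Theorem~3.1]{ZhaZG26} applies to systems whose Jacobian is Hurwitz everywhere; Theorem~\ref{T3} does not require this.

Preliminary statements occupy the remainder of this section. Section~\ref{main} contains the theorems and Section~\ref{concl} some remarks. The case $\la_z=0$ is treated in the Appendix.

\subsection{Preliminaries: on a third-order form of the closed-loop system}
We use the parameters
\begin{equation}\label{par}
a\triangleq-\la_\psi-2\al,\qquad b\triangleq-\la_\psi,\qquad c\triangleq-\la_z,\qquad \nu\triangleq\la_\phi-3\al .
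\end{equation}
Condition \eqref{B} then says that $c>0$ and either $a>0$, or $a=0$ and $\nu>0$. Since $1-(1+\phi)^3=-3\phi-2N(\phi)$, Eqs.~\eqref{psi} and \eqref{ctrl} give
\begin{equation}\label{psi2}
\dot\psi=\nu\phi-b\psi-cz-(b-a)N(\phi).
\end{equation}
Put
\[
h\triangleq3R(1+\phi),\quad p\triangleq-\psi-N(\phi)-h,\quad f(\phi)\triangleq b+3\phi+\tfrac32\phi^2,\quad g(\phi)\triangleq\nu\phi+aN(\phi).
\]
Replacing $\psi$ by $p$ is a polynomial change of coordinates with polynomial inverse, and it fixes the origin.

\begin{statement}\label{S1}
Solutions of \eqref{phi}--\eqref{ctrl} satisfy
\begin{equation}\label{third}
\dot z=-\phi,\qquad \dot\phi=p,\qquad \dot p=-f(\phi)p-g(\phi)+cz+d,
\end{equation}
where
\begin{equation}\label{d}
d\triangleq-bh-\dot h=-3Rp-3R(1+\phi)\bigl[b-\si(R+2\phi+\phi^2)\bigr].
\end{equation}
With $G(\phi)\triangleq\int_0^\phi g(s)\,ds$, the functions
\[
E_1\triangleq\phi p+\int_0^\phi sf(s)\,ds+\tfrac12cz^2,\qquad E_2\triangleq\tfrac12p^2+G(\phi)-cz\phi
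\]
have the derivatives
\begin{equation}\label{dE}
\dot E_1=p^2-\phi g+\phi d,\qquad \dot E_2=-fp^2+c\phi^2+pd .
\end{equation}
\end{statement}
{\em Proof:\/} Eq.~\eqref{phi} reads $\dot\phi=p$, so $\dot p=-\dot\psi-N'(\phi)p-\dot h$. Substituting \eqref{psi2} and $\psi=-p-N-h$ gives \eqref{third}. The expression for $d$ follows from \eqref{R}, and \eqref{dE} follows from \eqref{third} by differentiation.\hfill\QED

The controlled surge subsystem is \eqref{third} with $d=0$. Its linearization at the origin has the characteristic polynomial
\begin{equation}\label{char}
s^3+bs^2+\nu s+c .
\end{equation}

For comparison we translate the hypotheses of \cite{Shi26}. The transfer function used there is $T(s)=s(s+a)/(2\Delta(s))$, with $\Delta(s)=s^3+(b-\frac32)s^2+(\nu-\frac32a)s+c$. Besides controllability and observability, it is assumed that $\operatorname{Re}T(j\om)+\frac34|T(j\om)|^2\ge0$ for all $\om$ and that $\Delta(s)+\frac38s(s+a)$ is Hurwitz.

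\begin{statement}\label{S2}
The hypotheses of \cite[Theorem~1]{Shi26} imply
\begin{equation}\label{old}
a>0,\qquad c>0,\qquad \al\ge\tfrac9{16},\qquad \nu\ge \frac ca+\frac98a .
\end{equation}
\end{statement}
{\em Proof:\/} We have $\Delta(s)+\frac38s(s+a)=s^3+(b-\frac98)s^2+(\nu-\frac98a)s+c$. Hence $c>0$ and $\nu>\frac98a$. Moreover,
\[
\operatorname{Re}T(j\om)+\tfrac34|T(j\om)|^2=\frac{\om^2\bigl[(2\al-\frac98)\om^2+a(\nu-\frac98a)-c\bigr]}{2|\Delta(j\om)|^2}.
\]
Thus $2\al\ge\frac98$ and $a(\nu-\frac98a)\ge c$, and the latter forces $a>0$.\hfill\QED

\subsection{Preliminaries: on the stall variable}
The next statement uses only \eqref{R} and $\dot z=-\phi$. Identity \eqref{Y} is a differential form of the expression for $\ln R$ in the Appendix of \cite{Shi26}.

\begin{statement}\label{S3}
As long as a solution exists, $0\le R(t)\le\max\{1,R(0)\}$, and $R(t)\le2$ if $t\ge1/\si$. If $R>0$, then $Y\triangleq e^{2\si z}/R$ satisfies
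\begin{equation}\label{Y}
\dot Y=\si e^{2\si z}+\si\phi^2Y .
\end{equation}
If in addition $\sup z-\inf z\le Z$ on an interval $[t_0,t]$, then
\begin{equation}\label{decay}
R(t)\le\frac{e^{2\si Z}}{1/R(t_0)+\si(t-t_0)} .
\end{equation}
\end{statement}
{\em Proof:\/} The variable $R$ is either identically zero or always positive. In the second case, $\dot R=\si R\,(1-R-(1+\phi)^2)$ gives $\frac{d}{dt}(1/R)\ge\si(1-1/R)$. Therefore
\[
1/R(t)\ge e^{-\si t}/R(0)+1-e^{-\si t},
\]
which implies the first two bounds. Next,
\[
\dot Y/Y=-2\si\phi+\si(R+2\phi+\phi^2)=\si(R+\phi^2),
\]
and this is \eqref{Y}. Dropping the term $\si\phi^2Y$ and integrating, we get $Y(t)\ge e^{2\si\inf z}\,[1/R(t_0)+\si(t-t_0)]$. This proves \eqref{decay}.\hfill\QED

\subsection{Preliminaries: on a function that decreases outside a compact set}
One construction will give boundedness for $c>0$ and unboundedness for $c<0$. In this subsection $C$ and $C_i$ are positive constants that depend only on the gains, on $\si$ and on $r$. The value of $C$ may change from line to line.

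\begin{statement}\label{S4}
Suppose that either \eqref{B} holds, or $a\ge0$ and $c<0$. For each $r\ge1$ there are a smooth function $V(\phi,p,z,R)$ and a constant $\ga_0>0$ such that
\begin{equation}\label{dV}
\dot V\le C-\ga_0\,(\phi^2+p^2+|z|)\qquad\text{for }0\le R\le r .
\end{equation}
If $c>0$, then $V\ge\ga_0(\phi^4+p^2+z^2)-C$ on the same set. If $c<0$, then $V(0,0,z,0)\to-\infty$ as $|z|\to\infty$.
\end{statement}
{\em Proof:\/} There are $\ep,\ga>0$ such that
\begin{equation}\label{H}
\phi g(\phi)-\ep c\phi^2\ge\ga\,(\phi^2+|g(\phi)|)-C\qquad\text{for all }\phi .
\end{equation}
Indeed, for $a>0$ any $\ep$ will do, because the leading term on the left is $a\phi^4/2$. For $a=0$ we need $\nu-\ep c>0$. This holds for small $\ep$ if $\nu>0$, and for large $\ep$ if $c<0$. We also have $f\ge\phi^2-C$ and, by \eqref{d},
\begin{equation}\label{dbound}
|d|\le C\,(1+|p|+R|\phi|^3).
\end{equation}

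\emph{Step 1: the leading part.} By \eqref{dE} and \eqref{H},
\[
\dot E_1+\ep\dot E_2\le-\ep\phi^2p^2-\ga(\phi^2+|g|)+C(1+p^2)+|\phi+\ep p|\,|d| .
\]
By \eqref{dbound}, the last term is at most
\[
C\bigl(|\phi|+|p|+|\phi p|+p^2+R\phi^4+|\phi p|\cdot R\phi^2\bigr).
\]
Young's inequality and $R^2\le rR$ therefore give
\[
\dot E_1+\ep\dot E_2\le-\tfrac34\ep\phi^2p^2-\tfrac12\ga(\phi^2+|g|)+C_1(1+p^2+R\phi^4).
\]

\emph{Step 2: the stall term.} Since $-2\phi^3-\frac12\phi^4$ is bounded above,
\[
\tfrac{d}{dt}(R\phi^2)=-\si R\phi^2(R+2\phi+\phi^2)+2R\phi p\le-\tfrac12\si R\phi^4+2r|\phi p|+C .
\]
Put
\[
E\triangleq E_1+\ep E_2+\frac{2(C_1+1)}{\si}R\phi^2,\qquad D\triangleq\phi^2p^2+\phi^2+|g|+R\phi^4 ,
\]
and $\kappa\triangleq\min\{\ep/2,\ga/2,1\}$. Applying Young's inequality to $|\phi p|$ once more, we obtain
\begin{equation}\label{dEE}
\dot E\le-\kappa D+C_2(1+p^2).
\end{equation}

\emph{Step 3: the correction.} It remains to remove $C_2p^2$ and to create a negative term in $z$. For $|\phi|\ge1$ we have $|p|\le|\phi p|\le\phi^2|p|\le\frac12(\phi^2p^2+\phi^2)$. Together with \eqref{dbound} this gives
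\begin{equation}\label{C3}
|\phi p|+|fp|+|g|+|d|\le C_3D\qquad\text{for }|\phi|\ge1 .
\end{equation}
Let $\de\triangleq\kappa/(4C_3)$, and take $L\ge1$ with $\kappa L^2\ge2(C_2+4)$. Choose smooth compactly supported functions $\theta(\phi)$ and $\vartheta(\phi)$ such that
\begin{itemize}
\item $\theta'=C_2+2$ on $[-L,L]$, and $\theta'\ge-1$ everywhere;
\item $\vartheta$ is constant on $[-L,L]$, and $\vartheta\ge|\theta|$, $|\vartheta'|\le1$ everywhere.
\end{itemize}
Both exist, since they may return to zero as slowly as we wish. Define
\[
\chi(\phi,z)\triangleq\theta(\phi)+\sgn(c)\,\bigl(\vartheta(\phi)+\de\bigr)\tanh z,\qquad V\triangleq E-\chi p .
\]
The partial derivative $\chi_\phi$ equals $C_2+2$ for $|\phi|\le L$ and is at least $-2$ elsewhere. Also $z\tanh z\ge|z|-1$. Hence
\begin{equation}\label{chi}
\chi_\phi\ge C_2+2-\tfrac12\kappa\phi^2,\qquad cz\chi\ge\de|c|\,|z|-C .
\end{equation}
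By \eqref{third},
\[
\tfrac{d}{dt}(-\chi p)=-\chi_\phi p^2-cz\chi+Q,\qquad Q\triangleq\chi_z\phi p+\chi\,(fp+g-d).
\]
Let $M\ge1$ be such that $[-M,M]$ contains the supports of $\theta$ and $\vartheta$. For $|\phi|\le M$ we have $Q\le C(1+|p|)\le p^2+C$. For $|\phi|>M$ we have $|\chi|,|\chi_z|\le\de$, so \eqref{C3} gives $Q\le\kappa D/4$. Adding these bounds to \eqref{dEE}, and using \eqref{chi} and $\phi^2p^2\le D$, we find
\[
\dot V\le-\tfrac14\kappa D-p^2-\de|c|\,|z|+C .
\]
Since $D\ge\phi^2$, this implies \eqref{dV}.

\emph{Step 4: behaviour at infinity.} Let $c>0$. We have $\int_0^\phi sf(s)\,ds=\frac12b\phi^2+\phi^3+\frac38\phi^4$, and $G\ge-C(1+|\phi|^3)$ because $a\ge0$. The function $\chi$ is bounded, so
\[
|\phi p|+|\chi p|+\ep c|z\phi|\le\tfrac14\ep p^2+\tfrac14cz^2+C(1+\phi^2).
\]
Thus $V\ge\frac14(\phi^4+\ep p^2+cz^2)-C$, and we decrease $\ga_0$ if necessary. The assertion for $c<0$ follows from $V(0,0,z,0)=\frac12cz^2$.\hfill\QED

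\section{Main results: on boundedness and global stability of the closed-loop system (\ref{phi})--(\ref{ctrl})}\label{main}
A solution with a finite escape time counts as unbounded. The solutions are \emph{uniformly ultimately bounded} if they exist for all $t\ge0$ and there is a compact set $\mathcal K$ with the following property: for each bounded set of initial states there is a time after which all the corresponding solutions lie in $\mathcal K$.

\begin{theorem}\label{T1}
Consider \eqref{phi}--\eqref{ctrl} with $\si,\be>0$ and arbitrary real gains.
\begin{enumerate}
\item The solutions are uniformly ultimately bounded if and only if \eqref{B} holds.
\item Every solution is bounded for $t\ge0$ if and only if either \eqref{B} holds, or
\begin{equation}\label{exc}
\la_z=\la_\psi=\al=0\quad\text{and}\quad\la_\phi>0 .
\end{equation}
\item If $\la_z\ne0$ and \eqref{B} fails, then there is an unbounded solution with $R\equiv0$.
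\end{enumerate}
\end{theorem}
{\em Proof:\/} Suppose that \eqref{B} holds. Given a bounded set of initial states, choose $r\ge1$ with $R(0)\le r$ on that set. By Statement~\ref{S3}, the solutions stay in the region $0\le R\le r$. There the function $V$ of Statement~\ref{S4} has compact sublevel sets, and $\dot V\le-1$ outside a non-empty compact set $S_r$. Hence $V$ never exceeds the larger of its initial value and $\max_{S_r}V$. So the solutions exist for all $t\ge0$ and are uniformly bounded.

From time $1/\si$ on they lie in the region $0\le R\le2$, and we use the function $V$ constructed for $r=2$. The set
\[
\mathcal K\triangleq\bigl\{0\le R\le2,\ V\le\max\nolimits_{S_2}V\bigr\}
\]
is compact, forward invariant and independent of the initial states. Outside it $\dot V\le-1$, so it is reached in uniformly bounded time. This proves the sufficiency of \eqref{B} in items 1 and 2.

We now prove item 3, so $R\equiv0$, $d=0$ and $c\ne0$. Suppose that a smooth function $V$ is unbounded below and satisfies $\dot V\le-1$ outside a non-empty compact set $S$. A solution that starts with $V<\min_SV$ never meets $S$, and $V$ decreases along it at least at unit rate. Such a solution is unbounded. Condition \eqref{B} can fail in three ways.
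\begin{enumerate}
\item[(i)] \emph{$a\ge0$ and $c<0$.} Statement~\ref{S4} provides a function $V$ as above.

\item[(ii)] \emph{$a<0$.} Take $V=-E_1-\de\sgn(c)\,p\tanh z$ with $\de>0$. By \eqref{third} and \eqref{dE},
\[
\dot V\le-p^2+\phi g-\de|c|\,(|z|-1)+\de\,\bigl(|fp|+|g|+|\phi p|\bigr).
\]
Here $\phi g\le-\frac14|a|\phi^4+C$ and $|fp|+|g|+|\phi p|\le C(1+\phi^4+p^2)$. For small $\de$, therefore, $\dot V\le-1$ outside a compact set. On the line $p=z=0$ we have $V\to-\infty$ as $|\phi|\to\infty$.

\item[(iii)] \emph{$a=0$, $c>0$ and $\nu\le0$.} Then $\phi g(\phi)\le0$ for all $\phi$, which is the only property we use. By \eqref{dE}, $\dot E_1\ge p^2$. Suppose that a solution with $E_1>0$ at $t=0$ is bounded. By LaSalle's principle, $p\equiv0$ along the solutions in its $\om$-limit set. Along them $\phi$ is constant, and this constant is $0$ because $z$ is bounded. Then $cz=\dot p=0$. So $E_1=0$ on the $\om$-limit set, which is impossible as $E_1$ is non-decreasing.
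\end{enumerate}
This proves item 3, and with it items 1 and 2 for $\la_z\ne0$.

If $\la_z=0$, every point $[0;0;z;0]$ is an equilibrium, so the solutions are not uniformly ultimately bounded. The remaining part of item 2 is the following statement, proved in the Appendix.\hfill\QED

\begin{statement}\label{S5}
Let $\la_z=0$. Then every solution of \eqref{phi}--\eqref{ctrl} is bounded if and only if \eqref{exc} holds.
\end{statement}

We turn to the long-time behaviour. A solution is called \emph{complete} if it is defined for all $t\in\mathbb R$; a bounded complete solution is bounded on all of $\mathbb R$. We use the standard theorem on global attractors, see \cite[Chapter~3]{Hal88}, in the following form. If the solutions of a smooth system on a closed invariant subset of $\mathbb R^n$ are uniformly ultimately bounded, then the union of the orbits of all bounded complete solutions is compact and attracts each bounded set uniformly. This union is the global attractor.

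\begin{theorem}\label{T2}
Consider \eqref{phi}--\eqref{ctrl} with $\si,\be>0$.
\begin{enumerate}
\item If \eqref{B} holds, then for each bounded set of initial states there is $C$ such that
\[
R(t)\le\frac{C\,R(0)}{1+\si R(0)\,t},\qquad t\ge0 .
\]
\item If \eqref{B} holds, then the global attractor lies in $\{R=0\}$ and coincides with the global attractor of the controlled surge subsystem.
\item For arbitrary gains, the origin is globally asymptotically stable if and only if it is so for the controlled surge subsystem.
\end{enumerate}
\end{theorem}
{\em Proof:\/} The proof of Theorem~\ref{T1} shows that $z$ is bounded uniformly over each bounded set of initial states. So item 1 follows from \eqref{decay}.

If a bounded complete solution had $R>0$, then letting $t_0\to-\infty$ in \eqref{decay} would give $R(t)\le0$. Thus $R\equiv0$ on all such solutions, and item 2 follows.

In item 3, necessity follows from the invariance of $\{R=0\}$. Conversely, let the origin of the surge subsystem be globally asymptotically stable. Then $\la_z\ne0$, since otherwise there is a line of equilibria. By item 3 of Theorem~\ref{T1}, condition \eqref{B} holds. A globally asymptotically stable equilibrium attracts compact sets uniformly, so the origin is the only non-empty compact invariant set of the surge subsystem. By item 2, the origin attracts every bounded set of the full system uniformly.

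This also gives Lyapunov stability. Given a neighbourhood of the origin, there is a time $t_*$ after which all solutions from the unit ball lie in it. By continuous dependence, solutions that start close enough to the origin lie in it on $[0,t_*]$ as well.\hfill\QED

\begin{theorem}\label{T3}
Let $\si,\be>0$. The origin of \eqref{phi}--\eqref{ctrl} is globally asymptotically stable if $c>0$ and one of the following conditions holds:
\begin{align}
&a>0,\qquad \al\ge0,\qquad \nu\ge \frac ca+a\min\bigl\{2\al,\tfrac98\bigr\};\label{G1}\\
&a\ge0,\qquad b>\tfrac32,\qquad \bigl(b-\tfrac32\bigr)\bigl(\nu-\tfrac98a\bigr)\ge c.\label{G2}
\end{align}
In particular, it is globally asymptotically stable under the hypotheses of \cite[Theorem~1]{Shi26}. For the linear controller, $\al=0$, the origin is globally asymptotically stable if and only if
\begin{equation}\label{lin}
\la_\psi<0,\qquad \la_z<0,\qquad \la_\phi\la_\psi\le\la_z .
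\end{equation}
\end{theorem}
{\em Proof:\/} Both sets of assumptions imply \eqref{B}. By item 2 of Theorem~\ref{T2} and the last paragraph of its proof, it suffices to show that every bounded complete solution of the surge subsystem is zero.

If $\phi$ is constant along such a solution, then $\phi\equiv0$ because $z$ is bounded, and \eqref{third} gives $p\equiv z\equiv0$. It is therefore enough to find a smooth function $U$ such that $\dot U\le0$, and such that $\dot U\equiv0$ forces $\phi$ to be constant. Indeed, by LaSalle's principle a bounded complete solution then tends to the origin as $t\to\pm\infty$. So $U$ is constant along it, and the solution is zero.

We shall use the sector identity from \cite{Shi26}, in the form
\begin{equation}\label{sector}
\phi N(\phi)+\tfrac98\phi^2=\tfrac12\phi^2\bigl(\phi+\tfrac32\bigr)^2 .
\end{equation}
Assume \eqref{G1}, and put
\[
k\triangleq c/a,\qquad m\triangleq\nu-k-2\al a,\qquad \eta\triangleq\psi-2\al\phi+kz .
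\]
By \eqref{phi} and \eqref{psi2}, the surge subsystem becomes
\begin{equation}\label{eta}
\dot\phi=-2\al\phi-N(\phi)+kz-\eta,\qquad \dot\eta=m\phi-a\eta,\qquad \dot z=-\phi .
\end{equation}
\begin{enumerate}
\item[(i)] \emph{$m>0$.} Let $w\triangleq z+\eta/m$. Then $\dot w=a(z-w)$ and $kz-\eta=kz+m(z-w)$. Define
\begin{equation}\label{U}
U\triangleq\tfrac12e^{-3z}\phi^2+k\int_0^z se^{-3s}\,ds+m\int_w^z(s-w)e^{-3s}\,ds .
\end{equation}
The derivative of the weight $e^{-3z}$ cancels the quadratic part of $N$:
\[
\tfrac{d}{dt}\bigl(\tfrac12e^{-3z}\phi^2\bigr)=e^{-3z}\bigl[-2\al\phi^2-\tfrac12\phi^4+\phi\,(kz-\eta)\bigr].
\]
Differentiating the two integrals with respect to $z$ contributes $-e^{-3z}\phi\,(kz-\eta)$. Hence
\[
\dot U=-e^{-3z}\bigl(2\al\phi^2+\tfrac12\phi^4\bigr)-am\,(z-w)\int_w^ze^{-3s}\,ds\le-\tfrac12e^{-3z}\phi^4 .
\]

\item[(ii)] \emph{$m=0$.} Now $\dot\eta=-a\eta$, so bounded complete solutions lie in the invariant plane $\eta=0$. On this plane the sum $U$ of the first two terms of \eqref{U} satisfies $\dot U\le-\frac12e^{-3z}\phi^4$.

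\item[(iii)] \emph{$m<0$.} Under \eqref{G1} this is possible only if $2\al>\frac98$. Then $2\al+m/a=(\nu-k)/a\ge\frac98$. For $U=\frac12(\phi^2+kz^2+\eta^2/|m|)$, Eqs.~\eqref{eta} and \eqref{sector} give
\[
\dot U=-\Bigl(2\al+\frac ma\Bigr)\phi^2-\phi N-\frac{a}{|m|}\Bigl(\eta-\frac ma\phi\Bigr)^2\le-\tfrac12\phi^2\bigl(\phi+\tfrac32\bigr)^2 .
\]
\end{enumerate}
In each case $\dot U\equiv0$ forces $\phi$ to be constant. By Statement~\ref{S2}, condition \eqref{G1} covers the hypotheses of \cite{Shi26}.

Assume \eqref{G2}, and take Barbashin's function $U=E_1+\ep E_2$ with $\ep=1/(b-\frac32)$. Then $1-\ep f=-\frac32\ep(1+\phi)^2$. By \eqref{sector}, $\phi g-\ep c\phi^2\ge(\nu-\frac98a-\ep c)\phi^2\ge0$. So \eqref{dE} gives $\dot U\le-\frac32\ep(1+\phi)^2p^2$. If $\dot U\equiv0$, then $(1+\phi)^2$ is constant, and so is $\phi$.

Finally, let $\al=0$, so that $a=b$ and $\nu=\la_\phi$. Condition \eqref{lin} reads $b>0$, $c>0$, $b\nu\ge c$. This is \eqref{G1} with $c>0$, so it is sufficient. Conversely, global asymptotic stability requires $c\ne0$, and then Theorem~\ref{T1} gives $c>0$ and $b\ge0$. Suppose that $b\nu<c$. The polynomial \eqref{char} is then not Hurwitz. It has no root $j\om$, since such a root would give $c=b\om^2$ and $\om^2=\nu$. So it has a root with positive real part, and the origin is unstable. Hence $b\nu\ge c$, which also forces $b>0$.\hfill\QED

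\begin{theorem}\label{T4}
Suppose that the origin of \eqref{phi}--\eqref{ctrl} is globally asymptotically stable and that \eqref{char} is Hurwitz. Then every solution with $R(0)>0$ satisfies
\[
\lim_{t\to\infty}\si t\,\bigl[\phi(t);\psi(t);z(t);R(t)\bigr]=\bigl[0;\,-3;\,3b/c;\,1\bigr].
\]
\end{theorem}
{\em Proof:\/} Condition \eqref{B} holds, so $R=O(1/t)$ by Theorem~\ref{T2}. The vector $X_s=[\phi;\psi;z]$ tends to zero and satisfies
\[
\dot X_s=JX_s-3Re_1+O\bigl(|X_s|^2+R|X_s|\bigr),\qquad
J=\begin{bmatrix}0&-1&0\\ \nu&-b&-c\\ -1&0&0\end{bmatrix},\quad e_1=\begin{bmatrix}1\\0\\0\end{bmatrix}.
\]
The matrix $J$ is Hurwitz. A quadratic Lyapunov function $W$ for $J$ therefore satisfies $\dot W\le-\ga W+CR^2$ for large $t$, with some $\ga>0$. This gives $|X_s|=O(1/t)$.

In particular, $I(t)\triangleq\si\int_0^t\phi^2\,d\tau$ has a finite limit $I_\infty$. By \eqref{Y},
\[
\tfrac{d}{dt}\bigl(Ye^{-I}\bigr)=\si e^{2\si z-I}\to\si e^{-I_\infty}.
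\]
Thus $Y/t\to\si$, that is, $\si tR\to1$. It follows that $\frac{d}{dt}(\si tX_s)=J(\si tX_s)-3e_1+o(1)$. Hence $\si tX_s\to3J^{-1}e_1=[0;-3;3b/c]$.\hfill\QED

\section{Concluding remarks}\label{concl}
\begin{enumerate}
\item Of the four restrictions \eqref{old}, the first two alone give boundedness. For example, the gains $\al=\la_\phi=0$, $\la_\psi=\la_z=-1$ satisfy \eqref{B}, although the origin is unstable. Stall still disappears, and the attractor consists of surge motions.

\item In \cite{Shi26} it is stated, with reference to simulations in \cite{ShiFJR10}, that quadratic stabilization of the surge subsystem may leave the origin of the full model unstable. Theorem~\ref{T2} excludes this for the controller \eqref{ctrl} on $R\ge0$. The reason is the integrator, through identity \eqref{Y}. The theorem makes no claim about other controller structures.

\item The hypotheses of \cite{Shi26} require $\al\ge\frac9{16}$, so the controller must contain a copy of the compressor characteristic. By \eqref{lin}, a linear PI controller suffices, and the condition on its gains does not involve $\si$. The weight $e^{-3z}$ that makes this possible is the classical integrating factor for quadratic friction. For $m=0$ the argument reduces to the known absence of limit cycles in the corresponding cubic Li\'enard equation \cite{LinMP77}.

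\item Adding a bounded measurable disturbance to $u$ adds a bounded term to $d$ and leaves Statement~\ref{S3} unchanged. Statement~\ref{S4} uses $d$ only through \eqref{dbound}. Under \eqref{B}, uniform ultimate boundedness and item 1 of Theorem~\ref{T2} therefore persist for such disturbances of any amplitude, with constants that depend on the amplitude.

\item For $\al\ne0$ we have not determined the exact set of globally stabilizing gains: \eqref{G1} and \eqref{G2} are only shown to be sufficient. Theorem~\ref{T2} reduces that question to the third-order system \eqref{third} with $d=0$.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AfuO12}
A.~U. Afuwape and M.~O. Omeike.
Ultimate boundedness of some third order ordinary differential equations.
{\em Mathematica Bohemica}, 137(3):355--364, 2012.

\bibitem{Bar70}
E.~A. Barbashin.
{\em Lyapunov Functions}. Nauka, Moscow, 1970. In Russian.

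\bibitem{Hal88}
J.~K. Hale.
{\em Asymptotic Behavior of Dissipative Systems}. American Mathematical Society, 1988.

\bibitem{KrsFKP98}
M.~Krsti\'c, D.~Fontaine, P.~V. Kokotovi\'c, and J.~D. Paduano.
Useful nonlinearities and global stabilization of bifurcations in a model of jet engine surge and stall.
{\em IEEE Trans. Automatic Control}, 43(12):1739--1745, 1998.

\bibitem{KrsKK95}
M.~Krsti\'c, I.~Kanellakopoulos, and P.~V. Kokotovi\'c.
{\em Nonlinear and Adaptive Control Design}. Wiley, 1995.

\bibitem{LinMP77}
A.~Lins, W.~de~Melo, and C.~C. Pugh.
On Li\'enard's equation.
In {\em Geometry and Topology}, Lecture Notes in Mathematics 597, pages 335--357. Springer, 1977.

\bibitem{MagP03}
M.~Maggiore and K.~M. Passino.
A separation principle for non-UCO systems: the jet engine stall and surge example.
{\em IEEE Trans. Automatic Control}, 48(7), 2003.

\bibitem{MooG86}
F.~K. Moore and E.~M. Greitzer.
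A theory of post-stall transients in axial compression systems: Part~I, development of equations.
{\em J. Engineering for Gas Turbines and Power}, 108:68--76, 1986.

\bibitem{ReiSC74}
R.~Reissig, G.~Sansone, and R.~Conti.
{\em Non-linear Differential Equations of Higher Order}. Noordhoff, 1974.

\bibitem{ShiFJR10}
A.~Shiriaev, L.~Freidovich, R.~Johansson, and A.~Robertsson.
Global stabilization for a class of coupled nonlinear systems with application to active surge control.
{\em Dynamics of Continuous, Discrete and Impulsive Systems, Series B}, 17, 2010.

\bibitem{Shi15}
A.~Shiriaev, L.~Freidovich, A.~Robertsson, A.~Andersson, and R.~Johansson.
Sufficient conditions for dynamic stabilization of 3-state Moore--Greitzer compressor model.
In {\em Proc. 54th IEEE Conference on Decision and Control}, 2015.

\bibitem{Shi26}
A.~Shiriaev, L.~Freidovich, A.~Shepeljavyi, A.~Robertsson, and R.~Johansson.
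On boundedness of solutions of three-state Moore--Greitzer compressor model with nonlinear proportional--integral controller for the surge subsystem.
arXiv preprint, March 2026.

\bibitem{ZhaZG26}
C.~Zhao, J.~Zhu, and L.~Guo.
Necessary and sufficient criteria for global PID regulation of nonlinear uncertain system.
arXiv:2610.32703, 2026.

\end{thebibliography}

\appendix

\section{Proof of Statement~\ref{S5}}
Here $c=0$, so the equations for $(\phi,\psi,R)$ do not contain $z$.

\medskip\noindent\emph{Sufficiency.} Under \eqref{exc} we have $\dot\psi=\nu\phi$ with $\nu>0$. The function $\tilde z\triangleq-\psi/\nu$ differs from $z$ by a constant, and $\dot\psi=\nu\phi-\psi-\nu\tilde z$. Thus $[\phi;\psi;\tilde z;R]$ solves the closed-loop system with the gains $\la_\phi=\nu$, $\la_\psi=-1$, $\la_z=-\nu$, $\al=0$. These satisfy \eqref{B}, so the solution is bounded by the part of Theorem~\ref{T1} already proved.

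\medskip\noindent\emph{Necessity.} Suppose that every solution is bounded. Then the $(\phi,\psi,R)$-system has no equilibrium with $\phi\ne0$ and $R\ge0$, since $z$ would grow linearly there. Its equilibria are given by $\dot R=0$, $g(\phi)+bh=0$ and $\psi=-N-h$. We must show that $\nu>0$ and $a=b=0$.

\medskip\emph{Step 1: $\nu>0$ and $a\ge0$.} Taking $R=0$, we see that the polynomial $g(\phi)/\phi=\nu+\frac12a\phi(3+\phi)$ has no non-zero real root. Its values at $0$ and at $-3$ agree, so it has no real root at all. If it were negative, case (iii) in the proof of Theorem~\ref{T1} would give an unbounded solution. So it is positive everywhere, whence $\nu>0$ and $a\ge0$.

\medskip\emph{Step 2: $b=0$.} Put
\[
e\triangleq-R-2\phi-\phi^2,\qquad q(\phi)\triangleq g(\phi)/\phi-3b(1+\phi)(2+\phi).
\]
Then $\dot R=\si Re$ and
\begin{equation}\label{gq}
g+bh=\phi\,q(\phi)-3b(1+\phi)\,e .
\end{equation}
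A root of $q$ in $(-2,0)$ would give an equilibrium with $R=-2\phi-\phi^2>0$. Since $q(-1)>0$ by Step 1, we have $q>0$ on $(-2,0)$.

Suppose that $b\ne0$. The eigenvalues of the $(\phi,\psi,R)$-system at the origin are $0$ and the roots of $s^2+bs+\nu$, which are off the imaginary axis. So there is a one-dimensional local centre manifold of class $C^2$. It is a graph over $R$, with
\begin{equation}\label{cm}
\phi=-3bR/\nu+O(R^2).
\end{equation}
On this manifold $\phi$, $p$ and $h$ are $C^1$ functions of $R$. Hence $p=\dot\phi$, $\dot p$ and $\dot h$ are all $O(|\dot R|)=O(R|e|)$ for small $R>0$. By \eqref{third} and \eqref{d}, so is $g+bh$. Now \eqref{gq} gives
\[
3b\,\bigl(1+O(R)\bigr)\,e=\phi\,q(\phi).
\]
For small $R>0$ we have $\phi/b<0$ by \eqref{cm}. Also $q(\phi)>0$: if $b>0$ because $\phi\in(-2,0)$, and if $b<0$ because $q(0)=\nu-6b>0$. Therefore $e<0$.

Along a solution on the manifold with small $R(0)>0$, the variable $R$ thus decreases to $0$. By \eqref{cm}, $\dot R\ge-CR^2$, so $\int_0^\infty R\,dt=\infty$. Since $\dot z=3bR/\nu+O(R^2)$, the variable $z$ is unbounded. This contradiction shows that $b=0$.

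\medskip\emph{Step 3: $a=0$.} Suppose that $a>0$. With $b=0$ and $R\equiv0$ we have $\dot\phi=-\psi-N$ and $\dot\psi=g$. Take a solution with $(\phi(0),\psi(0))\ne(0,0)$; by uniqueness, $(\phi,\psi)$ never vanishes. Put $H\triangleq\frac12\psi^2+G(\phi)$ and $y\triangleq(\psi+\nu z)/a$. Then $\dot H=-Ng$ and $\dot y=N$, so
\[
\tfrac{d}{dt}(H-3\nu y)=-aN^2-\tfrac12\nu\phi^2(\phi+3)^2 .
\]
By LaSalle's principle, $\phi\equiv0$ or $\phi\equiv-3$ along each solution in the $\om$-limit set. The second option is excluded because $z$ is bounded, and the first gives $\psi\equiv0$. Hence $(\phi,\psi)\to(0,0)$. Integrating the last identity then gives $\int_0^\infty\phi^2\,dt<\infty$.

The function $\tilde H\triangleq H+\frac32\phi^2\psi+\psi^3/\nu$ is comparable to $\phi^2+\psi^2$ near $(0,0)$. Its derivative is
\[
\tfrac{d}{dt}\tilde H=-\tfrac12\phi^3g-3\phi\psi N+\frac{3a}{\nu}\psi^2N=O\bigl(\phi^2(\phi^2+\psi^2)\bigr).
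\]
For large $t$ we therefore have $\tilde H>0$ and $\frac{d}{dt}\ln\tilde H\ge-C\phi^2$. Since $\phi^2$ is integrable, $\tilde H$ does not tend to $0$. This contradicts $(\phi,\psi)\to(0,0)$. Hence $a=0$, and \eqref{exc} holds.\hfill\QED

\end{document}
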